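\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\init}{\mathrm{in}}
\newcommand{\Paths}{\mathit{Paths}}

\begin{document}

\title[Checking CTMCs Against DTA: A Short Pathwise Proof]
{Checking Continuous-Time Markov Chains Against Deterministic Timed Automata: A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{continuous-time Markov chains, deterministic timed automata, region graph, Volterra equations}

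\begin{abstract}
Chen, Han, Katoen and Mereacre expressed the probability that a deterministic timed automaton (DTA) accepts a path of a finite continuous-time Markov chain (CTMC) as a reachability probability in a piecewise deterministic Markov process (PDP), and hence as the least solution of a system of Volterra equations. We give a short proof for any number of clocks. If the sojourn times of a CTMC path are cut at region boundaries, the resulting sequence is the embedded chain of the PDP, by memorylessness. For finite acceptance, acceptance and reachability are then the same event. The results on Muller acceptance, qualitative verification and single-clock DTA follow by short additional arguments. Two definitions of the original paper, concerning vertices without an enabled edge and accepting components, have to be corrected. We show by examples that the theorems fail otherwise.
\end{abstract}

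\maketitle

\section{Introduction}

A continuous-time Markov chain (CTMC) $\mC$ produces a random sequence of labeled states and sojourn times. A deterministic timed automaton (DTA) $\mA$ \cite{AD94} can read this sequence and test a real-time requirement on it. The model-checking problem asks for the probability $\Pr(\mC\models\mA)$ that the test succeeds.

If $\mA$ has no clocks, this is a reachability probability in a finite product chain. With clocks, the product has uncountably many states. The main theorem of Chen, Han, Katoen and Mereacre \cite[Theorems 3.2, 3.10 and 4.3]{CHKM11} says that the reduction to reachability survives. Under finite acceptance the set of accepted paths is measurable, and its probability is a reachability probability in a piecewise deterministic Markov process (PDP) built on the region graph. It is therefore given by the least solution of a system of Volterra integral equations.

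We prove this by constructing the embedded chain of the PDP directly from the path of $\mC$.

\begin{exa}\label{ex:intro}
Let $\mC$ have a single state, of exit rate $1$. Let $\mA$ have a single edge, which carries the label of that state and the guard $x>1$, and which leads from the initial location to a different, accepting one. A path is accepted iff its first sojourn time exceeds $1$, so $\Pr(\mC\models\mA)=e^{-1}$. Cut a first sojourn of length $1.7$, say, into pieces of lengths $1$ and $0.7$. The first piece is the forced move of the PDP from the region $x<1$ to the region $x\ge1$. The second ends with a Markovian jump. Given that a cut occurs, the second piece is again exponentially distributed with rate $1$, as the PDP requires.
\end{exa}

For a finite CTMC and a DTA we proceed as follows.
\begin{enumerate}
\item We show that cutting turns the path of $\mC$ into the embedded chain of the PDP, and that this chain follows the run of $\mA$ up to finite repetitions (Lemma~\ref{lem:cut}).
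\item The main theorem (Theorem~\ref{thm:main}) then follows from the textbook description of hitting probabilities. The number of clocks is arbitrary, and guards may be strict, non-strict or equalities.
\item For one clock and finite acceptance, we solve the integral equations by matrix exponentials and obtain a linear system (Theorem~\ref{thm:one}).
\item We reduce Muller acceptance to reaching accepting bottom components (Theorem~\ref{thm:muller}), and qualitative verification to graph analysis (Corollary~\ref{cor:qual}).
\end{enumerate}
No result of \cite{CHKM11} is used. Our statements depart from the printed ones in two respects, both of them necessary. First, a vertex without an enabled edge keeps its exit rate, and its jumps lead to a rejecting sink (Remark~\ref{rem:rate}). Second, the locations of an accepting component must form a Muller set, not just lie in one (Remark~\ref{rem:muller}). We do not treat the approximation by partial differential equations or the running-time bound of \cite{CHKM11}.

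\subsection*{Related work}
The proof in \cite{CHKM11} has three stages. Measurability is obtained by a case analysis on guards. A second probability space is then built on a product automaton and compared with the first on cylinder sets. Finally, an induction compares the step-bounded solutions of two systems of integral equations. Fu \cite[Section 3]{Fu13} found an error in the treatment of equality guards. He repaired the measurability proof using a decomposition by edge sequences, covers by hypercubes and a limit for strict inequalities. He also derived the equations that integrate over a whole sojourn, which form the first of the two systems. Lemma~\ref{lem:cut} replaces all three stages and yields the region equations directly.

The ingredients of our proof are not new. Br\'azdil et al.\ \cite{BKKKR11} treat the product of a semi-Markov process and a DTA, observed at its jumps, as a Markov chain on a general state space. They also prove that almost every run enters a bottom component of the region graph. For one clock, Donatelli, Haddad and Sproston \cite{DHS09} observe the joint process when the clock reaches a constant or is reset, and obtain a Markov renewal process. This is the closest precursor of cutting known to us. The idea in Section~\ref{sec:muller}, that one long delay makes all clock values irrelevant, comes from work on reactive stochastic timed automata \cite{BBB14,BBBC18}. It is an instance of the finite-attractor method \cite{ABM07}. Our contribution is to derive the theorems of \cite{CHKM11} from a single pathwise construction.

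\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:product} defines the embedded PDP and constructs it from a CTMC path. Section~\ref{sec:finite} treats finite acceptance, Section~\ref{sec:muller} treats Muller acceptance and qualitative questions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Continuous-time Markov chains}

\begin{defi}[CTMC]
A CTMC $\mC$ consists of a finite state set $S$, an initial state $s_\init$, a labeling $L:S\to\Sigma$, a stochastic matrix $\bP$ on $S$, and exit rates $E:S\to\mathbb{R}_{>0}$.
\end{defi}

A \emph{path} is a sequence $\rho=s_0t_0s_1t_1\cdots$ with $t_n>0$ and $\bP(s_n,s_{n+1})>0$. We write $\rho^+=s_1t_1s_2t_2\cdots$ for its suffix. Paths carry the $\sigma$-algebra generated by the cylinder sets, which is the least one making all $s_n$ and $t_n$ measurable. The measure $\Pr_s$ on paths from $s_0=s$ gives the cylinder with states $s_0,\dots,s_n$ and time intervals $I_0,\dots,I_{n-1}$ the probability
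\[
\prod_{i<n}\bP(s_i,s_{i+1})\int_{I_i}E(s_i)e^{-E(s_i)t}\,dt .
\]
Splitting off the first factor shows:
\begin{itemize}
\item[(P)] Under $\Pr_s$, the time $t_0$ is exponential with rate $E(s)$ and independent of $\rho^+$, whose law is $\sum_{s'}\bP(s,s')\Pr_{s'}$.
\end{itemize}

\subsection{Deterministic timed automata}
Let $\mX$ be a finite set of clocks. A \emph{valuation} is a map $\eta:\mX\to\mathbb{R}_{\ge0}$. The valuation $\eta+t$ adds $t$ to every clock, and $\eta[X:=0]$ sets the clocks in $X$ to zero. A \emph{guard} is a finite conjunction of constraints $x\bowtie k$ with ${\bowtie}\in\{<,\le,>,\ge\}$ and $k\in\mathbb{N}$.

\begin{defi}[DTA]
A DTA $\mA$ has a finite location set $Q$, an initial location $q_\init$, and finitely many edges $q\xrightarrow{a,g,X}q'$ with $a\in\Sigma$, a guard $g$, and $X\subseteq\mX$. For all $q,a,\eta$, at most one edge from $q$ with label $a$ is \emph{enabled}, meaning that $\eta$ satisfies its guard. The acceptance condition is a set $Q_F\subseteq Q$ (\emph{finite} acceptance) or a family $Q_{\mathcal F}\subseteq2^Q$ (\emph{Muller} acceptance).
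\end{defi}

We add to $Q$ a fresh location $q_\bot$, which has no edges and does not occur in the acceptance condition. Whenever no edge is enabled for the letter being read, $\mA$ moves to $q_\bot$ without a reset.

A \emph{configuration} is a triple $\xi=(s,q,\eta)$ in the Borel space $\bS=S\times Q\times\mathbb{R}_{\ge0}^{\mX}$. Put $\xi_\init=(s_\init,q_\init,\vec0)$ and
\[
\xi+t=(s,q,\eta+t),\qquad J(\xi,s')=(s',q',\eta[X:=0]),
\]
where $q'$ and $X$ are the target and the reset set of the move of $\mA$ from $q$ on $L(s)$ at $\eta$. The map $J$ is measurable, because guards define Borel sets and resets are continuous.

\begin{defi}[Accepted paths]
The \emph{run} from $\xi=(s,q,\eta)$ on a path $\rho$ from $s$ is given by $z_0=\xi$ and $z_{n+1}=J(z_n+t_n,s_{n+1})$. Under finite acceptance it is accepting if it visits a location in $Q_F$. Under Muller acceptance it is accepting if the set of locations it visits infinitely often belongs to $Q_{\mathcal F}$. The set $\Paths^{\mC}(\mA)$ consists of the paths from $s_\init$ whose run from $\xi_\init$ is accepting, and $\Pr(\mC\models\mA)$ denotes its measure.
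\end{defi}

\begin{rem}[Generality]
An initial distribution is handled by averaging over $s_\init$. A state of exit rate $0$ is never left, so the run ends there. Give such a state rate $1$ and a fresh label. The run then continues in $q_\bot$ only, and the acceptance probability is unchanged. Thus positive rates are no restriction.
\end{rem}

\subsection{Discrete-time Markov processes}
Let $K$ be a probability kernel on $\bS$, and write $(Kf)(\xi)=\int f(\xi')K(\xi,d\xi')$. A random sequence $\xi_0,\xi_1,\dots$ with $\xi_0=\xi$ under $\Pr_\xi$ is the \emph{Markov chain with kernel $K$} if, for all $n\ge1$ and measurable $A_1,\dots,A_n$,
\begin{equation}\label{eq:chain}
{\Pr}_\xi(\xi_1\in A_1,\dots,\xi_n\in A_n)
=\int_{A_1}{\Pr}_{\xi'}(\xi_1\in A_2,\dots,\xi_{n-1}\in A_n)\,K(\xi,d\xi').
\end{equation}
For measurable $T\subseteq\bS$, let $\Diamond T$ be the event that $\xi_n\in T$ for some $n\ge0$. The following fact is standard.

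\begin{lem}\label{lem:hit}
The function $u(\xi)=\Pr_\xi(\Diamond T)$ is the least nonnegative measurable $f$ with $f=1$ on $T$ and $f=Kf$ outside $T$.
\end{lem}

\begin{proof}
Let $u_n(\xi)=\Pr_\xi(\xi_k\in T\text{ for some }k<n)$. Then $u_0=0$, $u_{n+1}=1$ on $T$, and $u_{n+1}=Ku_n$ outside $T$ by \eqref{eq:chain}. As $u_n\uparrow u$, monotone convergence shows that $u$ is a solution. Every nonnegative solution $f$ satisfies $f\ge u_n$ by induction, so $f\ge u$.
\end{proof}

\section{The Product as a Function of the CTMC Path}\label{sec:product}

\subsection{Region graph and embedded PDP}
This subsection defines the objects that occur in the theorem. Let $c_x$ be the largest constant compared with clock $x$ in $\mA$, or $0$ if there is none. Call $x$ \emph{active} in $\eta$ if $\eta(x)<c_x$. Two valuations lie in the same \emph{region} if they have the same active clocks, and these clocks have the same integer parts and the same order of fractional parts, ties included. These are the regions of \cite{AD94} with every boundary region merged into its time successor, as in \cite{CHKM11}. There are finitely many, and they are Borel sets.

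The time at which $\eta$ leaves its region is
\[
\flat(\eta)=\min\{\lfloor\eta(x)\rfloor+1-\eta(x) : x\text{ active in }\eta\}>0,
\qquad \min\varnothing=\infty .
\]
Regions have the two usual properties.
\begin{itemize}
\item[(R1)] For $0<t<\flat(\eta)$, the guards of $\mA$ satisfied by $\eta+t$ and, for each $X$, the region of $(\eta+t)[X:=0]$ depend only on the region of $\eta$.
\item[(R2)] If $\flat(\eta)<\infty$, the region of $\eta+\flat(\eta)$ depends only on the region of $\eta$.
\end{itemize}
Indeed, for $0<t<\flat(\eta)$ every inactive clock $x$ exceeds $c_x$. The active clocks keep their integer parts, and their fractional parts are positive and keep their order. At time $\flat(\eta)$, exactly the active clocks of largest fractional part reach the next integer.

\begin{defi}[Region graph]
The vertices of $\mG$ are the triples $v=(s,q,\Theta)$ with $\Theta$ a region, and the exit rate of $v$ is $\Lambda(v)=E(s)$. We identify a vertex, or a set of vertices, with the set of its configurations, and write $[\xi]$ for the vertex containing $\xi$. For $\xi=(s,q,\eta)$ and $\flat=\flat(\eta)$, the vertex $v=[\xi]$ has the following edges:
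\begin{itemize}
\item if $\flat<\infty$, a \emph{delay edge} to $v^+=[\xi+\flat]$;
\item for each $s'$ with $p=\bP(s,s')>0$, a \emph{Markovian edge} $v\xrightarrow{p,X}[J(\xi+t,s')]$, where $0<t<\flat$ and $X$ is the reset set of this move.
\end{itemize}
By (R1) and (R2), the edges do not depend on the choice of $\xi\in v$ and $t$.
\end{defi}

The PDP on $\mG$ lets all clocks grow at unit speed. It takes Markovian edges at rate $\Lambda(v)$, and takes the delay edge if it reaches the end of the region first. Its \emph{embedded chain} \cite{Dav93} records the configuration after each edge. This is the Markov chain with kernel
\begin{equation}\label{eq:K}
(Kf)(\xi)=e^{-E(s)\flat}f(\xi+\flat)
+\int_0^{\flat}E(s)e^{-E(s)t}\sum_{s'}\bP(s,s')\,f\big(J(\xi+t,s')\big)\,dt .
\end{equation}
Here and below, the delay term is omitted when $\flat=\infty$.

\begin{rem}[Exit rates]\label{rem:rate}
Definition 3.11 of \cite{CHKM11} has no sink and puts $\Lambda(v)=0$ if no edge of $\mA$ is enabled in $v$. With that convention the main theorem is false. In Example~\ref{ex:intro}, the PDP would cross the region $x<1$ with certainty and then accept, which gives $1$ instead of $e^{-1}$. The proof in \cite{CHKM11} in fact calculates with $\Lambda(v)=E(s)$. The two conventions agree at every vertex with an enabled edge.
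\end{rem}

\subsection{Cutting a path}
For $\xi=(s,q,\eta)$, $\flat=\flat(\eta)$ and a path $\rho=s\,t_0\,\rho^+$, define
\[
\Phi(\xi,\rho)=
\begin{cases}
\big(\xi+\flat,\ \ s\,(t_0-\flat)\,\rho^+\big) & \text{if } t_0>\flat \quad\text{(a \emph{delay step})},\\[2pt]
\big(J(\xi+t_0,s_1),\ \ \rho^+\big) & \text{if } t_0\le\flat \quad\text{(a \emph{jump step})}.
\end{cases}
\]
Put $(\xi_n,\rho_n)=\Phi^n(\xi,\rho)$, and call $\xi_0,\xi_1,\dots$ the \emph{cut sequence} of $(\xi,\rho)$. From now on, $\Pr_\xi$ and $\mathbb{E}_\xi$ mean that we start in $\xi$ and draw $\rho$ from the CTMC measure $\Pr_s$.

\begin{lem}[Cutting]\label{lem:cut}
\leavevmode
\begin{enumerate}
\item[(a)] Each $\xi_n$ is a measurable function of $(\xi,\rho)$.
\item[(b)] For every $(\xi,\rho)$, the locations of the cut sequence are those of the run from $\xi$ on $\rho$, in the same order, each repeated a finite positive number of times.
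\item[(c)] Under $\Pr_\xi$, the cut sequence is the Markov chain with kernel $K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The maps $\flat$ and $J$ are measurable, hence so are $\Phi$ and its iterates.

(b) A delay step changes none of $s$, $q$, $\eta+t_0$ and $\rho^+$. It raises the integer part of an active clock, so at most $\sum_x c_x$ delay steps occur in a row. The jump step that follows therefore yields $(J(\xi+t_0,s_1),\rho^+)=(z_1,\rho^+)$. Now repeat the argument from this pair.

(c) The event $t_0>\flat$ has probability $e^{-E(s)\flat}$. Given this event, $t_0-\flat$ is again exponential with rate $E(s)$ and independent of $\rho^+$, so $\rho_1$ has law $\Pr_s$ by (P). Given instead $t_0=t\le\flat$ and $s_1=s'$, the path $\rho_1$ has law $\Pr_{s'}$, again by (P). These two cases are the two terms of \eqref{eq:K}. Hence, for every measurable $h\ge0$,
\[
\mathbb{E}_\xi\,h(\xi_1,\rho_1)=\int \mathbb{E}_{\xi'}\,h(\xi',\rho)\;K(\xi,d\xi').
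\]
Let $h$ be the indicator of the pairs whose cut sequence begins in $A_1\times\dots\times A_n$. The cut sequence of $(\xi_1,\rho_1)$ is $\xi_1,\xi_2,\dots$, so the identity becomes \eqref{eq:chain}.
\end{proof}

\section{Verification for Finite Acceptance}\label{sec:finite}

In this section $V_F$ is the set of vertices whose location lies in $Q_F$.

\subsection{Any number of clocks}

\begin{thm}\label{thm:main}
Let $\mC$ be a finite CTMC and $\mA$ a DTA with finite acceptance. Let $u(\xi)$ be the probability that the embedded chain of the PDP reaches $V_F$ from $\xi$. Then $\Paths^{\mC}(\mA)$ is measurable and
\[
\Pr(\mC\models\mA)=u(\xi_\init).
\]
Moreover, $u$ is the least nonnegative measurable solution of the following Volterra system, in which $f_v$ is the restriction of $f$ to the vertex $v$. For $v\in V_F$ we require $f_v=1$, and for $v\notin V_F$,
\begin{equation}\label{eq:volterra}
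\begin{split}
f_v(\eta)={}&e^{-\Lambda(v)\flat(\eta)}f_{v^+}\big(\eta+\flat(\eta)\big)\\
&+\sum_{v\xrightarrow{p,X}v'}\int_0^{\flat(\eta)}p\,\Lambda(v)e^{-\Lambda(v)t}\,
f_{v'}\big((\eta+t)[X:=0]\big)\,dt .
\end{split}
\end{equation}
\end{thm}

\begin{proof}
Start the cut sequence in $\xi_\init$. By Lemma~\ref{lem:cut}(b),
\[
\Paths^{\mC}(\mA)=\bigcup_n\{\rho:\xi_n\in V_F\}.
\]
This set is measurable by (a) and has probability $u(\xi_\init)$ by (c). By the definition of the edges, the right-hand side of \eqref{eq:volterra} is $Kf$. So the last claim is Lemma~\ref{lem:hit}.
\end{proof}

The function $u$ vanishes at the location $q_\bot$, so the corresponding vertices and terms may be deleted. What remains is the system of \cite[Section 4.1]{CHKM11}, with the rates of Remark~\ref{rem:rate}.

This completes the proof of the main theorem. The remaining results need one more observation.

\begin{lem}\label{lem:inactive}
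Let $T$ be a set of vertices. Then $\xi\mapsto\Pr_\xi(\Diamond T)$ is constant on every vertex without active clocks.
\end{lem}

\begin{proof}
Suppose two configurations differ only in clocks that are inactive in both. They have the same vertex and the same $\flat$, and they satisfy the same guards after any positive delay. Applied with the same path, $\Phi$ thus returns the same path for both, and two configurations that are again related in this way. So every path yields the same vertex sequence from both.
\end{proof}

\subsection{One clock}
Let $\mA$ have one clock. Let $0=c_0<\dots<c_m$ list $0$ and the constants of $\mA$, and put $c_{m+1}=\infty$. We use matrices indexed by $S\times Q$.
\begin{itemize}
\item $\bE$ is the diagonal matrix of exit rates.
\item $\bP_i$ has entry $\bP(s,s')$ at $((s,q),(s',q'))$ if, for clock values in $(c_i,c_{i+1})$, $\mA$ moves from $q$ to $q'$ on $L(s)$ without a reset. Its other entries are $0$.
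\item $\bB_i$ is defined in the same way for moves with a reset.
\end{itemize}
In all three, the \emph{accepting rows}, those with $q\in Q_F$, are then set to zero. Let $\vec1_F$ be the indicator vector of these rows. Define $\Pi_i(y)$ and $\bar\Pi_i(y)$ by
\[
\begin{pmatrix}\Pi_i(y)&\bar\Pi_i(y)\\0&I\end{pmatrix}
=\exp\left(y\begin{pmatrix}\bE(\bP_i-I)&\bE\bB_i\\0&0\end{pmatrix}\right).
\]
For $y\ge0$ these are nonnegative. They are the transient probabilities of a finite CTMC in which resets lead to absorbing copies of the states.

\begin{thm}[cf.\ {\cite[Theorem 4.9]{CHKM11}}]\label{thm:one}
For a finite CTMC and a single-clock DTA with finite acceptance, the vectors $U_i=(u(s,q,c_i))_{s,q}$, $0\le i\le m$, form the least nonnegative solution of
\begin{align*}
W_i&=\Pi_i(c_{i+1}-c_i)\,W_{i+1}+\bar\Pi_i(c_{i+1}-c_i)\,W_0\qquad(i<m),\\
W_m&=\bP_mW_m+\bB_mW_0+\vec1_F .
\end{align*}
\end{thm}

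\begin{proof}
View a function on $\bS$ as a vector-valued function of the clock value $x$. Consider any bounded measurable $f$ that equals $1$ in the accepting rows and is constant on $[c_m,\infty)$. For $x\ge c_m$, the Volterra system is the last equation above, with $W_i=f(c_i)$. For $c_i\le x<c_{i+1}$ with $i<m$, and $k=\lfloor x\rfloor+1$, it reads
\[
e^{-\bE x}f(x)=e^{-\bE k}f(k)+\int_x^k e^{-\bE y}\,\bE\big(\bP_if(y)+\bB_if(0)\big)\,dy .
\]
This holds for all such $x$ iff $f$ is continuous on $[c_i,c_{i+1}]$ and satisfies $-f'=\bE(\bP_i-I)f+\bE\bB_if(0)$ in its interior. That in turn holds iff
\begin{equation}\label{eq:interp}
f(x)=\Pi_i(c_{i+1}-x)f(c_{i+1})+\bar\Pi_i(c_{i+1}-x)f(0)\qquad(c_i\le x\le c_{i+1}).
\end{equation}
By Lemma~\ref{lem:inactive} we may take $f=u$. Setting $x=c_i$ shows that $(U_i)$ is a solution.

Conversely, let $(W_i)$ be a nonnegative solution. By downward induction, every $W_i$ equals $1$ in the accepting rows. Put $f(c_i)=W_i$, interpolate by \eqref{eq:interp}, and put $f=W_m$ on $[c_m,\infty)$. By the equivalences above, $f$ is a nonnegative solution of the Volterra system. Theorem~\ref{thm:main} gives $f\ge u$, so $W_i\ge U_i$.
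\end{proof}

\section{Verification for Muller Acceptance}\label{sec:muller}

A \emph{bottom strongly connected component} (BSCC) of $\mG$ is a strongly connected component that no edge leaves. Here the vertices with location $q_\bot$ must be kept in the graph.

Since $E(s)>0$ and $\flat>0$, formula \eqref{eq:K} shows that $K(\xi,w)>0$ iff $\mG$ has an edge from $[\xi]$ to $w$. Induction using \eqref{eq:chain} gives:
\begin{itemize}
\item[(G)] Under $\Pr_\xi$, the sequence $[\xi_0],[\xi_1],\dots$ is almost surely a path of $\mG$, and every finite path of $\mG$ from $[\xi]$ is a prefix of it with positive probability.
\end{itemize}

\begin{lem}\label{lem:bscc}
From every configuration, the embedded chain almost surely enters a BSCC, stays in it, and visits each of its vertices infinitely often.
\end{lem}

\begin{proof}
Let $D$ be a nonempty set of vertices that no edge leaves, and let $T$ be a set of vertices that can be reached from every vertex of $D$. We claim that $g(\xi)=1-\Pr_\xi(\Diamond T)$ vanishes on $D$.

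Let $c$ bound all $c_x$, and let $\lambda$ bound all exit rates. From $\xi\in D$, delay steps of total duration at most $c$ lead to a configuration $\xi^*\in D$ without active clocks. The chain takes these steps with probability at least $e^{-\lambda c}$, so
\[
{\Pr}_\xi(\Diamond T)\ge e^{-\lambda c}\,{\Pr}_{\xi^*}(\Diamond T).
\]
The last factor is positive by (G), and it takes only finitely many values by Lemma~\ref{lem:inactive}. Hence $\gamma=\sup_Dg<1$. The chain almost surely stays in $D$, so the Markov property at step $n$ gives
\[
g(\xi)\le\gamma\,{\Pr}_\xi(\xi_0,\dots,\xi_{n-1}\notin T).
\]
Letting $n\to\infty$ yields $g(\xi)\le\gamma g(\xi)$, which proves the claim.

First take for $D$ all vertices and for $T$ the union of the BSCCs. Then some BSCC is entered almost surely, and by (G) it is not left. Next take for $D$ a BSCC and $T=\{w\}$ with $w\in D$. By the claim and the Markov property, for each $n$, almost surely on the event $\xi_n\in D$ the vertex $w$ is visited at some step $\ge n$.
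\end{proof}

Under Muller acceptance, call a BSCC $B$ \emph{accepting} if $\{q:(s,q,\Theta)\in B\}\in Q_{\mathcal F}$, and let $V_F$ be the union of the accepting BSCCs.

\begin{thm}[cf.\ {\cite[Theorem 5.3]{CHKM11}}]\label{thm:muller}
With this set $V_F$, all conclusions of Theorem~\ref{thm:main} hold for every finite CTMC and every DTA with Muller acceptance.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cut}(b), the run and the cut sequence visit the same locations infinitely often. So $\Paths^{\mC}(\mA)$ is a Boolean combination of the events $\bigcap_k\bigcup_{n\ge k}\{\xi_n\text{ has location }q\}$, which are measurable by (a). By (c) and Lemma~\ref{lem:bscc}, the locations visited infinitely often are almost surely exactly those of the BSCC entered. Thus acceptance and $\Diamond V_F$ differ by a null set. Lemma~\ref{lem:hit} again gives the least solution.
\end{proof}

\begin{rem}[Accepting components]\label{rem:muller}
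Definition 5.1 of \cite{CHKM11} only asks that the locations of $B$ be contained in a Muller set. This is too weak. Suppose $q_\init$ loops on every input, $q'$ is unreachable, and $Q_{\mathcal F}=\{\{q_\init,q'\}\}$. No path is accepted, yet every reachable BSCC passes the containment test.
\end{rem}

\subsection*{Qualitative verification}

\begin{cor}[cf.\ {\cite[Proposition 5.5]{CHKM11}}]\label{cor:qual}
Let $\mC$ be a finite CTMC, let $\mA$ be a DTA with finite or Muller acceptance, and let $V_F$ be the corresponding set of vertices of $\mG$. Then:
\begin{enumerate}
\item $\Pr(\mC\models\mA)>0$ iff $V_F$ is reachable from $[\xi_\init]$;
\item $\Pr(\mC\models\mA)=1$ iff $V_F$ is reachable from every vertex that is reachable from $[\xi_\init]$ by a path avoiding $V_F$.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases $\Pr(\mC\models\mA)=\Pr_{\xi_\init}(\Diamond V_F)$. So (G) gives (1) and the ``only if'' part of (2). Now suppose $V_F$ is avoided with positive probability. By (G) and Lemma~\ref{lem:bscc}, some path of $\mG$ from $[\xi_\init]$ avoids $V_F$ and visits all vertices of a BSCC. This BSCC is disjoint from $V_F$, so its vertices cannot reach $V_F$.
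\end{proof}

\section{Conclusion}\label{sec:concl}

The embedded PDP of a finite CTMC and a DTA is the run of the DTA, observed at region boundaries as well as at the jumps of the CTMC. By memorylessness, this sequence of observations is a Markov chain, and the Volterra system is its first-step equation. Once both processes are defined on the same probability space, the theorem for finite acceptance is an identity between events. Muller acceptance needs one further estimate, obtained by waiting until no clock is active.

\end{document}
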